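\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\newtheorem{theo}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{coro}{\textsc{Corollary}}
\theoremstyle{definition}
\newtheorem{defn}{\textsc{Definition}}

\title{On Deep Ensembles of Unrestricted Depth\\ from an Algebraic Complexity Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cui and Gouza expand a target function in multilinear monomials, and show that a deep ensemble approximates the top monomial $x_1\cdots x_d$ with $O(d)$ unit models. We determine how far down the expansion this linear bound reaches. Let $g_k$ be the sum of all multilinear monomials of degree $k$, and let $q=\min\{k-1,d-k+1\}$. We prove that approximating $g_k$ on $[0,1]^d$ to arbitrary accuracy takes $\Omega(d\log q/\log\log q)$ unit models, \emph{with no restriction on depth, weights or skip connections}. This holds for every activation definable in an o-minimal structure. For logistic units, an error of $2^{-Cd^2\log^2 d}$ already forces the bound. Since $O(d\log(q+1))$ logistic units suffice, linear size is possible exactly when $q$ is bounded. For the middle degree and $\lceil\log d\rceil+1$ layers, the optimal size is $\Theta(d\log d)$. The same proof shows that the middle elementary symmetric polynomial needs $\Omega(d\log d/\log\log d)$ additions, even when multiplications and divisions are free.
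\end{abstract}

\section{Introduction}\label{sec:intro}

Depth can reduce the size of a learning model enormously, and the product of $d$ features is a standard example \cite{LTR17,RT18}. Much less is known about where the savings stop. Once a model may use any number of layers and arbitrary real weights, it is hard to show that a concrete target needs more than a constant number of units per feature.

In this paper, we prove such a limit for the \textit{deep ensemble learning} model of Zhang, Cui and Gouza \cite{ZCG18}. They write the target as a weighted sum of multilinear monomials (their Lemma~2) and then concentrate on $x_1\cdots x_d$. For this monomial they obtain $O(d)$ unit models in $\lceil\log d\rceil+1$ layers (their Theorem~3), and their conclusion reports the same count for approximation in general. We test that count on the other degrees of the expansion, with all weights equal to one. The targets are thus the elementary symmetric polynomials
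\begin{equation}
g_k(\mb{x})=\sum_{1\le i_1<\cdots<i_k\le d}x_{i_1}\cdots x_{i_k},\qquad 2\le k\le d,
\end{equation}
and the parameter that governs their cost is
\begin{equation}
q=\min\{k-1,\;d-k+1\},\qquad 1\le q\le d/2 .
\end{equation}
The monomial of \cite{ZCG18} is $g_d$, for which $q=1$. We measure error on the solid cube $[0,1]^d$, as suits the Taylor expansion arguments of \cite{ZCG18}. On the vertices alone, $g_k$ is just a function of $\sum_i x_i$.

Our results on the number $n$ of unit models needed for arbitrary accuracy are as follows.
\begin{itemize}
\item At every depth, $n=\Omega(d\log q/\log\log q)$. The unit models may mix logistic, $\tanh$, $\arctan$, sign, ReLU, softplus and GELU activations, among others.
\item With $L$ layers, $n=\Omega\big(d\log q/\log(2+L/\log q)\big)$.
\item The classical product tree gives $n=O(d\log(q+1))$. Hence the linear bound of \cite{ZCG18} extends a bounded number of degrees from either end of the expansion, and no further.
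\end{itemize}

The first bound is the main contribution, and its idea is short. A unit model can be very nonlinear, but at a given input it multiplies all tangent vectors by one and the same scalar. For $R$ tangent vectors this is a rank-one condition, whose algebraic degree is $R$ whatever the activation. So the action of the Hessian on $R$ vectors is confined to a variety of degree $R^{O(n)}$. On the other hand, the Hessian of $g_k$ exhibits $q^{\Omega(d)}$ different permutation patterns at roots of unity, and about $\log q$ vectors are enough to tell them apart.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:defs} fixes the terminology and the quoted results. Section~\ref{sec:model} studies the Hessians of ensembles and of the targets. The bounds on $n$ are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} records what remains open.

\section{Related Works}\label{sec:related}

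Our result draws on two areas, \textit{neural approximation} and \textit{algebraic complexity}.

\noindent\textbf{Neural Approximation}: The four-unit multiplication gadget and the binary product tree come from Lin, Tegmark and Rolnick \cite{LTR17}. Rolnick and Tegmark \cite{RT18} study the number of units that suffices for every accuracy, which is the measure used here. Their lower bounds concern one hidden layer. For Boolean inputs, Koiran \cite{K96} derives lower bounds for unrestricted sigmoidal circuits from VC dimension, and Li, Reichman, Williams and Wu \cite{LRWW26} give recent bounds for small weights or depth two. Grigoriev and Vorobjov \cite{GV96} treat computation trees with transcendental gates. We know of no earlier superlinear lower bound for an explicit multilinear target that allows logistic units, unrestricted weights and unrestricted depth together.

Some hypothesis on the activation is necessary. With a specially built activation, $d+1$ units approximate every continuous function \cite{CWW26}. We exclude such behavior by bounding oscillations along lines, as Yarotsky \cite{Y21} does.

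\noindent\textbf{Algebraic Complexity}: Strassen's degree bound \cite{S73} and the derivative inequality of Baur and Strassen \cite{BS83} show that the middle elementary symmetric polynomial needs $\Omega(d\log d)$ multiplications. We borrow both the use of B\'ezout's inequality and the passage to derivatives. Their bound itself does not carry over to unit models. For example, $\sum_i x_i^d$ needs $\Omega(d\log d)$ multiplications, but only $d$ units with activation $z^d$.

Shoup and Smolensky \cite{SS97} bound the size of linear circuits for polynomial evaluation by counting independent products of matrix entries. Our bound for $L$ layers adapts their argument. Like theirs, it is only linear once the depth is a power of $d$. The new ingredient is Lemma~\ref{lem:degree}, in which depth does not appear. Its first step is the standard Hessian--vector product \cite{P94}. Finally, the classical way to bound additions when multiplications are free is to count real zeros \cite{BC76,R85}. That method gives about the square root of the logarithm of the number of zeros, which is sublinear in $d$ for polynomials of degree at most $d$.

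\section{Notations and Terminology Definitions}\label{sec:defs}

\subsection{Notations}

Vectors and matrices are set in bold, $\mb{e}_i$ is the $i$th coordinate vector, and $\nabla^2F$ is the Hessian of $F$. Logarithms in size bounds have base two. For a polynomial $P$, we write $\|P\|_1$ for the sum of the moduli of its coefficients, so that $\|PQ\|_1\le\|P\|_1\|Q\|_1$. The \textit{error} of $F$ is $\sup_{[0,1]^d}|F-g_k|$.

\subsection{Terminology Definitions}

\begin{defn}
(\textbf{Ensemble}): An \textit{ensemble} with $n$ unit models and activations $\sigma^1,\dots,\sigma^n$ computes
\begin{equation}
\mb{z}=\mb{W}\mb{x}+\mb{A}\mb{u}+\mb{b},\qquad u_a=\sigma^a(z_a)\quad(1\le a\le n),
\end{equation}
where $\mb{A}$ is strictly lower triangular. Its output $F(\mb{x})$ is an affine function of $(\mb{x},\mb{u})$. Its \textit{depth} $L$ is the largest length of a sequence $a_1<\dots<a_L$ with all $A(a_{j+1},a_j)\ne0$.
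\end{defn}

This includes the layered ensembles of \cite{ZCG18}. A nonlinear ensemble function applied to a weighted vote counts as one more unit model.

\begin{defn}
(\textbf{Tame Family}): A finite set $\Sigma$ of functions $\R\to\R$ is \textit{tame} if its members are definable in one o-minimal expansion of the real field.
\end{defn}

The activations listed in Section~\ref{sec:intro} form a tame family \cite{W99}.

\begin{defn}
(\textbf{Regular Point}): A point $\mb{x}$ is \textit{regular} for an ensemble if, for every $a$, either $\sigma^a$ is $C^2$ near $z_a(\mb{x})$ or $z_a$ is constant near $\mb{x}$.
\end{defn}

By induction on $a$, all $z_a$ and $u_a$ are $C^2$ near a regular point. The regular points form an open set.

\begin{defn}
(\textbf{Hessian Set}): The \textit{Hessian set} of an ensemble is
\begin{equation}
\mathcal{H}=\left\{\mb{W}^\top(\mb{I}-\mb{D}\mb{A}^\top)^{-1}\bs{\Lambda}(\mb{I}-\mb{A}\mb{D})^{-1}\mb{W}\;:\;\mb{D},\bs{\Lambda}\in\C^{n\times n}\text{ diagonal}\right\}.
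\end{equation}
\end{defn}

The inverses exist because $\mb{A}\mb{D}$ is strictly triangular. The set $\mathcal{H}$ does not depend on the activations.

\begin{defn}
(\textbf{Certificate}): A \textit{certificate} against an ensemble is a homogeneous complex polynomial $\Phi$ in the entries of a $d\times d$ matrix, of degree between $1$ and $d\log d$, such that
\begin{equation}
\Phi=0\text{ on }\mathcal{H},\qquad \|\Phi\|_1\le d^d,\qquad \|\Phi\circ\nabla^2g_k\|_1\ge1 .
\end{equation}
\end{defn}

\subsection{Quoted Results}

Varieties are complex and affine. The degree of an irreducible variety is that of its projective closure.

\begin{itemize}
\item[(F1)] \textit{Degrees} \cite{H83,H92}. A product of irreducible varieties is irreducible, and its degree is the product of their degrees. If an irreducible variety $\mathcal{V}$ is intersected with an affine subspace, every irreducible component of the intersection has degree at most $\deg\mathcal{V}$. The $R\times2$ matrices of rank at most one form an irreducible variety of degree $R$.
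\item[(F2)] \textit{Chardin's bound} \cite{C89}. On an irreducible variety of dimension $\delta$ and degree $\Delta$, the polynomials of degree at most $t$ restrict to a space of dimension at most $\Delta\binom{\delta+t}{\delta}$.
\item[(F3)] \textit{O-minimality} \cite{D98}. A definable function $\R\to\R$ is $C^2$ outside a finite set. A definable set with empty interior has measure zero. In a definable family of subsets of $\R$, the number of connected components is bounded.
\item[(F4)] \textit{Khovanskii's bound} \cite{K91}. Let $u_1,\dots,u_n$ be analytic functions of $\tau\in\R$, with each $u_a'$ a polynomial of degree at most $\alpha$ in $\tau,u_1,\dots,u_a$. Then a polynomial of degree at most $\beta$ in $\tau,u_1,\dots,u_n$ has at most $2^{n(n-1)/2}\beta(\alpha+\beta)^n$ simple real zeros.
\end{itemize}

\section{Hessians of the Deep Ensemble Learning Model}\label{sec:model}

\subsection{Hessians that an Ensemble Can Produce}

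\begin{lemma}\label{lem:hessian}
At every regular point, $\nabla^2F(\mb{x})\in\mathcal{H}$.
\end{lemma}

\begin{proof}
If $z_a$ is constant near $\mb{x}$, put $D_a=D_a'=0$. Otherwise, let $D_a$ and $D'_a$ be the first and second derivatives of $\sigma^a$ at $z_a(\mb{x})$. In both cases,
\begin{equation}
\nabla u_a=D_a\nabla z_a,\qquad \nabla^2u_a=D_a\sum_{c<a}A(a,c)\nabla^2u_c+D_a'\,\nabla z_a\nabla z_a^\top .
\end{equation}
Let $\mb{J}$ be the Jacobian of $\mb{z}$, and let $\mb{D}=\mathrm{diag}(D_a)$. The first identity gives $\mb{J}=\mb{W}+\mb{A}\mb{D}\mb{J}$, so $\mb{J}=(\mb{I}-\mb{A}\mb{D})^{-1}\mb{W}$. By the second identity and induction, every $\nabla^2u_a$ is a linear combination of the matrices $\nabla z_c\nabla z_c^\top$. Hence $\nabla^2F=\mb{J}^\top\bs{\Lambda}\mb{J}$ for some diagonal $\bs{\Lambda}$.
\end{proof}

In a deep ensemble, the entries of a matrix in $\mathcal{H}$ have high degree in $\mb{D}$. The next lemma shows that this does not matter when the matrix is applied to only a few vectors.

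\begin{lemma}\label{lem:degree}
Fix $\mb{v}_1,\dots,\mb{v}_R\in\C^d$ and $t\ge1$. Regard the polynomials of degree at most $t$ in the entries of $\mb{H}\mb{v}_1,\dots,\mb{H}\mb{v}_R$ as functions of $\mb{H}\in\mathcal{H}$. They span a space of dimension at most
\begin{equation}
R^{3n}\binom{3n+t}{3n}.
\end{equation}
\end{lemma}

\begin{proof}
We first compute $\mb{H}\mb{v}$ with $s=3n$ scalings, and then bound the degree contributed by each.

\noindent\textbf{Part 1}: Given $\mb{v}$, define $\bs{\alpha},\bs{\beta},\bs{\gamma}\in\C^n$ by
\begin{equation}
\bs{\alpha}=\mb{D}(\mb{W}\mb{v}+\mb{A}\bs{\alpha}),\qquad
\bs{\beta}=\bs{\Lambda}(\mb{W}\mb{v}+\mb{A}\bs{\alpha}),\qquad
\bs{\gamma}=\mb{D}\mb{A}^\top(\bs{\beta}+\bs{\gamma}).
\end{equation}
Then $\mb{W}\mb{v}+\mb{A}\bs{\alpha}=(\mb{I}-\mb{A}\mb{D})^{-1}\mb{W}\mb{v}$ and $\bs{\beta}+\bs{\gamma}=(\mb{I}-\mb{D}\mb{A}^\top)^{-1}\bs{\beta}$. Therefore $\mb{H}\mb{v}=\mb{W}^\top(\bs{\beta}+\bs{\gamma})$.

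List the new quantities in the order $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n,\gamma_n,\dots,\gamma_1$. Each equals a diagonal entry of $\mb{D}$ or $\bs{\Lambda}$ times a fixed linear form in $\mb{v}$ and the earlier quantities. Running this computation on all $R$ vectors at once gives
\begin{equation}\label{eq:program}
\mb{y}_j=\theta_j\,\bs{\ell}_j(\mb{y}_1,\dots,\mb{y}_{j-1})\in\C^R,\qquad j=1,\dots,s,
\end{equation}
where each $\bs{\ell}_j$ is a fixed affine map and each $\theta_j$ is a scalar. The entries of the vectors $\mb{H}\mb{v}_\rho$ are fixed linear forms in $(\mb{y}_1,\dots,\mb{y}_s)$.

\noindent\textbf{Part 2}: Now let the $\theta_j$ range independently over $\C$. Let $\mathcal{V}_j$ be the Zariski closure of the set of tuples $(\mb{y}_1,\dots,\mb{y}_j)$ produced by \eqref{eq:program}, with $\mathcal{V}_0$ a point. As the closure of a polynomial image of $\C^j$, it is irreducible and has dimension at most $j$. We claim that
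\begin{equation}
\deg\mathcal{V}_j\le R\deg\mathcal{V}_{j-1}.
\end{equation}
If $\bs{\ell}_j$ vanishes identically on $\mathcal{V}_{j-1}$, then $\mathcal{V}_j=\mathcal{V}_{j-1}\times\{\mb{0}\}$ and the claim is clear. Otherwise, consider
\begin{equation}
\mathcal{Y}=\big\{(\mb{y},\mb{y}')\in\mathcal{V}_{j-1}\times\C^R:\ \mathrm{rank}\,[\,\bs{\ell}_j(\mb{y}),\,\mb{y}'\,]\le1\big\}.
\end{equation}
Its open subset $\{\bs{\ell}_j(\mb{y})\ne\mb{0}\}$ consists exactly of the pairs $(\mb{y},\theta\bs{\ell}_j(\mb{y}))$, where $\theta\in\C$ and $\mb{y}$ runs over a dense open subset of $\mathcal{V}_{j-1}$. This subset is irreducible, and its closure is $\mathcal{V}_j$. Hence $\mathcal{V}_j$ is an irreducible component of $\mathcal{Y}$.

Let $\mathcal{S}$ be the variety of $R\times2$ matrices of rank at most one. An affine embedding identifies $\mathcal{Y}$ with the intersection of $\mathcal{V}_{j-1}\times\mathcal{S}$ and the affine subspace on which the first column equals $\bs{\ell}_j(\mb{y})$. The claim now follows from (F1).

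Thus $\deg\mathcal{V}_s\le R^s$ and $\dim\mathcal{V}_s\le s$, and (F2) completes the proof.
\end{proof}

\subsection{Hessians that the Target Requires}

In this subsection $q\ge2$. Put $m=\lfloor d/q\rfloor\ge2$. Split the features into $m$ blocks of size $q$, and call the remaining ones \textit{spare}. The features of the first block are the \textit{anchors}, with indices $a_0,\dots,a_{q-1}$. The $p=(m-1)q$ features of the other blocks are \textit{marked}. Since $d<(m+1)q\le3p$, we have $p\ge d/3$.

A \textit{coloring} $\chi$ maps each block bijectively onto $\{0,\dots,q-1\}$ and satisfies $\chi(a_c)=c$. There are $(q!)^{m-1}$ colorings. The \textit{marked block} of a $d\times d$ matrix $\mb{H}$ consists of the entries $H(i,a_c)$ with $i$ marked.

\begin{lemma}\label{lem:target}
There are complex numbers $\zeta_0,\dots,\zeta_{q-1}$ of modulus one with the following property. For a coloring $\chi$, let $\mb{H}^\chi$ be any matrix whose marked block is
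\begin{equation}
H^\chi(i,a_c)=\begin{cases}q\zeta_c&\text{if }\chi(i)=c,\\0&\text{otherwise.}\end{cases}
\end{equation}
Then every homogeneous polynomial $\Phi$ in the entries of the marked block satisfies
\begin{equation}
|\Phi(\mb{H}^\chi)|\le\|\Phi\circ\nabla^2g_k\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Write $[\tau^j]$ for the coefficient of $\tau^j$. For $i\ne j$,
\begin{equation}\label{eq:generating}
\partial_i\partial_jg_k=[\tau^{k-2}]\prod_{l\ne i,j}(1+\tau x_l)=[\tau^{d-k}]\prod_{l\ne i,j}(\tau+x_l).
\end{equation}
Let $\omega$ be a primitive $q$th root of unity. For any two colors $b,c$,
\begin{equation}\label{eq:orth}
[\tau^{q-1}]\frac{(1-\tau^q)^m}{(1-\omega^b\tau)(1-\omega^c\tau)}
=\sum_{j=0}^{q-1}\omega^{jb+(q-1-j)c}
=\begin{cases}q\omega^{-c}&\text{if }b=c,\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $P=\Phi\circ\nabla^2g_k$, and let $t$ be the degree of $\Phi$.

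\noindent\textbf{Part 1}: Suppose that $q=k-1$. Set the spare features to zero, and set $x_l=-\omega^{\chi(l)}$ for the others. Then $\prod_l(1+\tau x_l)=(1-\tau^q)^m$. By \eqref{eq:generating} and \eqref{eq:orth}, the marked block of $\nabla^2g_k$ at this point is that of $\mb{H}^\chi$, with $\zeta_c=\omega^{-c}$. Thus $\Phi(\mb{H}^\chi)$ is a value of $P$ at a point whose coordinates have modulus at most one. Its modulus is therefore at most $\|P\|_1$.

\noindent\textbf{Part 2}: Otherwise $q=d-k+1$. In each entry of the marked block, take the coefficient of the product of all spare features, and then set $x_l=-\omega^{-\chi(l)}$ for the others. The first step deletes the spare factors from the second product in \eqref{eq:generating}. Since $\tau-\omega^{-c}=-\omega^{-c}(1-\omega^c\tau)$, identity \eqref{eq:orth} shows that the result is the marked block of $\mb{H}^\chi$, with $\zeta_c=(-1)^m\omega^c$.

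The entries are multilinear, and $\Phi$ is homogeneous of degree $t$. Hence $\Phi(\mb{H}^\chi)$ is obtained from $P$ by taking the coefficient of $\prod_{l\text{ spare}}x_l^t$ and making the same substitution. Its modulus is again at most $\|P\|_1$.
\end{proof}

\subsection{Certificates against Small Ensembles}

\begin{theo}\label{theo:algebraic}
Suppose that there is no certificate against an ensemble with $n$ unit models and depth $L$. Then $n\ge d$. If moreover $q\ge64$, then
\begin{align}
n&\ge\frac{d\log q}{27\log(5\log q+10)},\label{eq:anydepth}\\
n&\ge\frac{d\log q}{18\log(2+8L/\log q)}.\label{eq:depthL}
\end{align}
\end{theo}

\begin{proof}
If $n<d$, the determinant vanishes on $\mathcal{H}$. The polynomial $\det\nabla^2g_k$ has integer coefficients. It is nonzero because $\nabla^2g_k(\mb{1})=\binom{d-2}{k-2}(\mb{1}\mb{1}^\top-\mb{I})$ is invertible. So the determinant would be a certificate, and we conclude that $n\ge d$.

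Let $q\ge64$. Since $q!\ge(q/\mathrm{e})^q\ge q^{3q/4}$, the number of colorings lies between $q^{3p/4}$ and $d^d$. For a set $S$ of colors, define
\begin{equation}
\mb{v}_S=\frac1q\sum_{c\in S}\zeta_c^{-1}\mb{e}_{a_c}.
\end{equation}
For marked $i$, the linear form $\mb{H}\mapsto(\mb{H}\mb{v}_S)_i$ has $\|\cdot\|_1\le1$. At $\mb{H}^\chi$ it equals $1$ if $\chi(i)\in S$, and $0$ otherwise.

In each part below, we assign to every coloring $\chi$ a product $\Phi_\chi$ of $t\le d\log d$ such forms. It will equal $1$ at $\mb{H}^\chi$, and $0$ at $\mb{H}^{\chi'}$ for $\chi'\ne\chi$. Any such family is linearly independent on $\mathcal{H}$. Indeed, suppose that $\Phi=\sum_\chi c_\chi\Phi_\chi$ vanishes on $\mathcal{H}$, with $\max_\chi|c_\chi|=1$. Then $\|\Phi\|_1\le d^d$ and $\Phi(\mb{H}^\chi)=c_\chi$, so Lemma~\ref{lem:target} makes $\Phi$ a certificate.

We will also use the following consequence of the binomial theorem:
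\begin{equation}\label{eq:binom}
\binom{a+b}{a}\le(1+1/\mu)^a(1+\mu)^b\qquad(\mu>0).
\end{equation}

\noindent\textbf{Part 1}: Let $r=\lceil\log q\rceil\le\log d$. For $1\le\rho\le r$, let $S(\rho,c)$ be the set of colors with the same $\rho$th binary digit as $c$. Put
\begin{equation}
\Phi_\chi(\mb{H})=\prod_{i\text{ marked}}\ \prod_{\rho=1}^{r}\big(\mb{H}\mb{v}_{S(\rho,\chi(i))}\big)_i ,\qquad t=rp .
\end{equation}
For each $\rho$ only two sets occur, and they are complementary. So all the vectors used lie in the span of $r+1$ fixed vectors. Lemma~\ref{lem:degree}, together with \eqref{eq:binom} for $\mu=1/4$, gives
\begin{equation}
q^{3p/4}\le(r+1)^{3n}\binom{3n+rp}{3n}\le(5r+5)^{3n}(5/4)^{rp}.
\end{equation}
Now $(5/4)^r\le2^{r/3}\le(2q)^{1/3}\le q^{5/12}$. Therefore $(5r+5)^{3n}\ge q^{p/3}\ge q^{d/9}$, which proves \eqref{eq:anydepth}.

\noindent\textbf{Part 2}: This time put
\begin{equation}
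\Phi_\chi(\mb{H})=\prod_{i\text{ marked}}\big(\mb{H}\mb{v}_{\{\chi(i)\}}\big)_i,\qquad t=p .
\end{equation}
Depth $L$ implies $(\mb{A}\mb{D})^L=\mb{0}$. Hence the entries of a matrix in $\mathcal{H}$ are polynomials of degree at most $2L-1$ in the $2n$ diagonal entries of $\mb{D}$ and $\bs{\Lambda}$. Counting monomials and applying \eqref{eq:binom} with $\mu=(\log q)/(8L)$, we get
\begin{equation}
q^{3p/4}\le\binom{2n+2Lp}{2n}\le\Big(1+\frac{8L}{\log q}\Big)^{2n}\mathrm{e}^{(p\log q)/4}.
\end{equation}
The last factor equals $q^{(p\log\mathrm{e})/4}$, which is at most $q^{5p/12}$. So $(1+8L/\log q)^{2n}\ge q^{d/9}$, and \eqref{eq:depthL} follows.
\end{proof}

\section{Performance Analysis of the Deep Ensemble Learning Model}\label{sec:analysis}

Theorem~\ref{theo:algebraic} concerns Hessians, whereas approximation concerns function values. With unbounded weights, a small error does not control the Hessian at any prescribed point. We show that it controls the Hessian at most points, and that this is enough.

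\subsection{Analysis of Value $n$ with Any Number of Layers}

Put $T=d\log d$ and $\eta=2^{-7dT}$. Call a point of $[0,1]^d$ \textit{good} if it is regular and all entries of $\nabla^2F-\nabla^2g_k$ have modulus at most $\eta$ there.

\begin{lemma}\label{lem:transfer}
If the good points have volume at least $1-\eta$, then there is no certificate against the ensemble.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ is a certificate of degree $t\le T$. The polynomial $P=\Phi\circ\nabla^2g_k$ has degree at most $t$ in each variable.

Draw $\bs{\xi}$ uniformly from $[0,1]^d$, and consider the grid of points $(\mb{j}+\bs{\xi})/(t+1)$ with $\mb{j}\in\{0,\dots,t\}^d$. The expected number of grid points that are not good is at most $(t+1)^d\eta\le2^{dT}\eta<1$. So we can fix a grid whose points are all good.

At a grid point, the entries of both Hessians have modulus at most $2^d$. A monomial of degree $t$ in the entries therefore changes by at most $t2^{dt}\eta$ from one Hessian to the other. Also $\Phi(\nabla^2F)=0$ by Lemma~\ref{lem:hessian}. Hence, on the grid,
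\begin{equation}
|P|\le d^d\,t\,2^{dt}\eta\le2^{2dT}\eta .
\end{equation}

For $t+1$ nodes in $[0,1]$ with spacing $1/(t+1)$, the norms $\|\cdot\|_1$ of the Lagrange basis polynomials sum to at most
\begin{equation}
\sum_{j=0}^t\frac{2^t(t+1)^t}{j!\,(t-j)!}=\frac{4^t(t+1)^t}{t!}\le(4\mathrm{e})^t\le2^{4T}.
\end{equation}
Interpolating in all $d$ variables gives $\|P\|_1\le2^{6dT}\eta<1$. This contradicts the definition of a certificate.
\end{proof}

\begin{theo}\label{theo:main}
Consider an ensemble with $n$ unit models, any depth $L$ and any real weights. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] Its activations lie in a tame family $\Sigma$, and its error is at most $\epsilon(d,\Sigma)$, a positive number depending only on $d$ and $\Sigma$.
\item[(ii)] Its activations are logistic, and its error is at most $2^{-Cd^2\log^2d}$, where $C$ is an absolute constant.
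\item[(iii)] Its activations are arbitrary $C^k$ functions, and its Taylor polynomial of order $k$ at $\mb{0}$ is $g_k$.
\end{itemize}
Then $n\ge d$, and for $q\ge64$ both \eqref{eq:anydepth} and \eqref{eq:depthL} hold.
\end{theo}

Case (iii) is the notion of approximation used in the proofs of \cite{LTR17,ZCG18}.

\begin{proof}
We may assume $n\le d\log d$, since otherwise there is nothing to prove. By Theorem~\ref{theo:algebraic} and Lemma~\ref{lem:transfer}, it suffices to show that the good points have volume at least $1-\eta$, either for $F$ or for another ensemble of the same size and depth.

\noindent\textbf{Part 1}: Assume (i). Let $\epsilon$ be the error, and put $E=F-g_k$. A point that is not regular lies in one of finitely many sets of the form $z_a^{-1}(c)\setminus\mathrm{int}\,z_a^{-1}(c)$. By (F3), these sets have measure zero.

Let $\mb{v}$ be one of the $d^2$ directions $\mb{e}_i$ and $\mb{e}_i\pm\mb{e}_j$ with $i<j$. For a base point $\mb{x}_0$, consider the open set
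\begin{equation}\label{eq:line}
\big\{\tau\in\R:\ \mb{x}=\mb{x}_0+\tau\mb{v}\in(0,1)^d\text{ is regular and }|\mb{v}^\top\nabla^2E(\mb{x})\,\mb{v}|>\eta\big\}.
\end{equation}
There are finitely many choices of $k$, $n$, $\mb{v}$ and the activations. For each choice, these sets form a definable family indexed by $\mb{x}_0$ and the weights. By (F3), each set has at most $M=M(d,\Sigma)$ components.

On a component, the second derivative of $\tau\mapsto E(\mb{x}_0+\tau\mb{v})$ has constant sign. So over a closed subinterval of length $\lambda$, the second difference with step $\lambda/2$ has modulus at least $\eta\lambda^2/4$. It also has modulus at most $4\epsilon$. Therefore each component has length at most $4\sqrt{\epsilon/\eta}$.

Choose the base points in the hyperplane $x_i=0$. Those whose line meets the cube form a set of $(d-1)$-dimensional volume at most $2$. By Fubini's theorem, the points of the cube with $|\mb{v}^\top\nabla^2E\,\mb{v}|>\eta$ have volume at most $8M\sqrt{\epsilon/\eta}$.

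A regular point that avoids all $d^2$ of these sets is good, because
\begin{equation}
4\,\partial_i\partial_jE=(\partial_i+\partial_j)^2E-(\partial_i-\partial_j)^2E .
\end{equation}
Hence it suffices to take
\begin{equation}\label{eq:epsilon}
\epsilon(d,\Sigma)=\frac{\eta^3}{(8d^2M)^2}.
\end{equation}

\noindent\textbf{Part 2}: For (ii), we make $M$ explicit. Along a line, $u_a'=u_a(1-u_a)z_a'$. By induction, $u_a'$ is a polynomial of degree at most $2a$ in $u_1,\dots,u_a$. The second derivative $E''$ along the line is then a polynomial of degree at most $4n+d$ in $\tau,u_1,\dots,u_n$. By (F4), for every constant $c$, the equation $E''=c$ has at most
\begin{equation}
B=2^{n(n-1)/2}(4n+d)(6n+d)^n
\end{equation}
simple solutions.

Take one point in each of $j$ components of \eqref{eq:line} on which $E''>\eta$. By Sard's theorem, $E''$ has a regular value $c>\eta$ that is smaller than its values at all these points. Between two consecutive points $E''$ falls to $\eta$ or below, so it crosses the level $c$ at least twice. Thus $2(j-1)\le B$.

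The same argument applies to $-E''$, so \eqref{eq:line} has at most $B+2$ components. Since $n\le d\log d$, we can take $\log M=O(d^2\log^2d)$. Then \eqref{eq:epsilon} gives (ii).

\noindent\textbf{Part 3}: Assume (iii), so that every point is regular. For $\lambda>0$, the function $F_\lambda(\mb{x})=\lambda^{-k}F(\lambda\mb{x})$ is an ensemble of the same size and depth. Since $\nabla^2(F-g_k)(\mb{x})=o(|\mb{x}|^{k-2})$, its Hessian tends to $\nabla^2g_k$ uniformly on the cube as $\lambda\to0$. For small $\lambda$, every point of the cube is good for $F_\lambda$.
\end{proof}

\subsection{Analysis of Value $n$ with Logarithmically Many Layers}

To see how sharp Theorem~\ref{theo:main} is, we run the product tree of \cite{LTR17,ZCG18} on polynomials instead of numbers. This is the classical algorithm for elementary symmetric polynomials \cite{S73}.

\begin{theo}\label{theo:upper}
For every $\epsilon>0$, there is a layered logistic ensemble with error at most $\epsilon$ that has $\lceil\log d\rceil$ layers and at most $8d(\log(q+1)+4)$ unit models.
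\end{theo}

\begin{proof}
If $q=k-1$, then $g_k=[\tau^{q+1}]\prod_i(1+\tau x_i)$. Otherwise $g_k=[\tau^{q-1}]\prod_i(\tau+x_i)$. Pad the product with ones so that it has $d'=2^{\lceil\log d\rceil}<2d$ factors. Multiply these along a balanced binary tree, and after each multiplication discard the powers of $\tau$ above $q+1$.

A product at level $j$ has degree at most $\min\{2^j,2q+2\}$. We compute it by evaluating both factors at one more point than that, multiplying the values, and interpolating. Evaluation, interpolation and truncation are linear maps. So the number of multiplications is at most
\begin{equation}
\sum_{j\ge1}\frac{d'}{2^j}\big(\min\{2^j,2q+2\}+1\big)\le d'\big(\log(q+1)+4\big).
\end{equation}

The logistic function has $\sigma''(1)\ne0$. Replace each multiplication $ab$ by the four-unit gadget
\begin{equation}
\frac{\sigma(1+\lambda(a+b))+\sigma(1-\lambda(a+b))-\sigma(1+\lambda(a-b))-\sigma(1-\lambda(a-b))}{4\lambda^2\sigma''(1)} .
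\end{equation}
As $\lambda\to0$, the gadget tends to $ab$ uniformly on bounded sets. Hence the whole ensemble tends to $g_k$ uniformly on the cube.
\end{proof}

Theorems~\ref{theo:main} and \ref{theo:upper} together give the following.

\begin{coro}
Let $k=k(d)$, and consider logistic ensembles that approximate $g_k$ to arbitrary accuracy.
\begin{itemize}
\item[(a)] With unrestricted depth, $O(d)$ unit models suffice if and only if $\min\{k,d-k\}$ is bounded.
\item[(b)] If $\min\{k,d-k\}\ge d^c$ for a constant $c>0$, then with $\lceil\log d\rceil+1$ layers the optimal number of unit models is $\Theta(d\log d)$. Additional layers save at most a factor $O(\log\log d)$.
\end{itemize}
\end{coro}

In other words, the cost of one monomial does not predict the cost of a function, even when all its coefficients are $0$ or $1$ and it is symmetric in the features.

\subsection{Analysis of the Number of Additions}

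Theorem~\ref{theo:algebraic} does not involve the activations. It therefore covers logarithms and exponentials, which turn any product of powers into a weighted sum.

\begin{coro}
Every straight-line program over $\C$ that computes $g_{\lfloor d/2\rfloor}$ uses $\Omega(d\log d/\log\log d)$ additions and subtractions, however many multiplications, divisions and constants it uses.
\end{coro}

\begin{proof}
Suppose that the program has $S$ additions and subtractions. We may assume that no intermediate result is identically zero. Every intermediate result is then a nonzero constant times a product of integer powers of the inputs and of the sums computed so far.

Work near a point where all inputs and all sums are nonzero, and fix holomorphic branches of their logarithms. Use one logarithm unit for each input. For each sum, use two exponential units to form its operands and one logarithm unit for its value. A final exponential unit forms the output. This is an ensemble with $n=d+3S+1$ holomorphic unit models and complex weights, and it equals $g_{\lfloor d/2\rfloor}$ on an open set.

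The proofs of Lemma~\ref{lem:hessian}, Lemma~\ref{lem:degree} and Theorem~\ref{theo:algebraic} apply unchanged to such an ensemble. If $\Phi$ vanishes on $\mathcal{H}$, then $\Phi\circ\nabla^2g_{\lfloor d/2\rfloor}$ vanishes on an open set and is the zero polynomial. So there is no certificate, and \eqref{eq:anydepth} holds for $n=d+3S+1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have found the exact range of degrees to which the linear-size guarantee for the product extends. The sum of all monomials of degree $k$ has linear-size ensembles precisely when $k$ or $d-k$ is bounded. In the middle of the expansion, no amount of depth and no tame choice of unit models brings the size below $\Omega(d\log d/\log\log d)$, and at logarithmic depth the answer is $\Theta(d\log d)$.

Two questions remain open. For unrestricted depth, a factor of $\log\log q$ separates our bounds. It is the price of following about $\log q$ tangent vectors at once. Also, our lower bounds for uniform approximation require a very small error, and they say nothing about constant or inverse-polynomial error.

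\begin{thebibliography}{99}
\small

\bibitem{BS83} W. Baur and V. Strassen. The complexity of partial derivatives. \textit{Theoret. Comput. Sci.}, 22:317--330, 1983.

\bibitem{BC76} A. Borodin and S. Cook. On the number of additions to compute specific polynomials. \textit{SIAM J. Comput.}, 5:146--157, 1976.

\bibitem{C89} M. Chardin. Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique. \textit{Bull. Soc. Math. France}, 117:305--318, 1989.

\bibitem{CWW26} Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.

\bibitem{D98} L. van den Dries. \textit{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{GV96} D. Grigoriev and N. Vorobjov. Complexity lower bounds for computation trees with elementary transcendental function gates. \textit{Theoret. Comput. Sci.}, 157:185--214, 1996.

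\bibitem{H92} J. Harris. \textit{Algebraic Geometry: A First Course}. Springer, 1992.

\bibitem{H83} J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. \textit{Theoret. Comput. Sci.}, 24:239--277, 1983.

\bibitem{K91} A. G. Khovanskii. \textit{Fewnomials}. American Mathematical Society, 1991.

\bibitem{K96} P. Koiran. VC dimension in circuit complexity. In \textit{IEEE Conference on Computational Complexity}, 1996.

\bibitem{LRWW26} J. Li, D. Reichman, R. Williams and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem{LTR17} H. W. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? \textit{J. Stat. Phys.}, 168:1223--1247, 2017.

\bibitem{P94} B. A. Pearlmutter. Fast exact multiplication by the Hessian. \textit{Neural Comput.}, 6:147--160, 1994.

\bibitem{R85} J.-J. Risler. Additive complexity and zeros of real polynomials. \textit{SIAM J. Comput.}, 14:178--183, 1985.

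\bibitem{RT18} D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. In \textit{ICLR}, 2018. arXiv:1705.05502.

\bibitem{SS97} V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. \textit{Comput. Complexity}, 6:301--311, 1996/97.

\bibitem{S73} V. Strassen. Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. \textit{Numer. Math.}, 20:238--251, 1973.

\bibitem{W99} A. J. Wilkie. A theorem of the complement and some new o-minimal structures. \textit{Selecta Math.}, 5:397--421, 1999.

\bibitem{Y21} D. Yarotsky. Elementary superexpressive activations. In \textit{ICML}, 2021. arXiv:2102.10911.

\bibitem{ZCG18} J. Zhang, L. Cui and F. B. Gouza. On deep ensemble learning from a function approximation perspective. arXiv preprint, May 2018.

\end{thebibliography}

\end{document}
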